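# Continuous Needle-Variation Feedback with First-Order Lie Brackets: 2M−1 Needles per Cycle in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many needle variations of the zero control a feedback cycle must contain when the needles depend continuously on the state. For smooth control-affine systems with $M\ge2$ inputs whose control vectors and first-order Lie brackets span the state space at an equilibrium, the worst-case number is exactly $2M-1$. With fewer, no continuous law stabilizes the $M$-input nonholonomic integrator, although $2\lfloor M/2\rfloor+1$ needles connect any two of its states. The obstruction is an Euler class. With $2M-1$ needles and a short enough cycle, every system in the class can be stabilized locally. A second result concerns driftless systems with complete flows that satisfy the span condition everywhere, and smooth convex costs with a unique minimizer. Switching among continuous laws with $k_1,\dots,k_s$ needles can guarantee descent for all such problems if and only if $\sum\lfloor k_\nu/2\rfloor\ge M-1$ and $\sum k_\nu\ge2M-1$. Finally, for driftless systems with brackets of length up to $r$ and fixed $M$, the worst-case count has order $M^r/r$.

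## 1. Introduction

An underactuated robot reaches some states only by combining its inputs in sequence. Needle variation methods try to produce these sequences through feedback: in each cycle the controller measures the state and inserts one short, constant action (Ansari and Murphey, 2016).

Mamakoukas, MacIver and Murphey (2018), hereafter MMM, choose this action in closed form from a second-order expansion of the objective. They state that one needle provides descent whenever the control vectors $h_i$ and the brackets $[h_i,h_j]$ and $[g,h_i]$ span the state space, and that the iteration converges for convex objectives. They contrast this with the obstruction of Brockett (1983) and propose an extension to all controllable systems.

### 1.1 Continuity of Needle Variation Feedback

The one-needle guarantee is false as stated, and Section 3.3 gives a short counterexample. The question is then what a guarantee of this kind requires.

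Two resources are involved. One is the number of needles per cycle. The other is the number of cases the controller distinguishes. A formula such as equation (11) of MMM is continuous in the state, and discontinuities enter through decisions such as the special treatment of saddle points. This paper finds the least number of needles when there are no case distinctions. For driftless systems with convex costs, it also finds the exact trade-off between the two resources.

### 1.2 Contribution and Structure

The main result is that continuous feedback needs exactly $2M-1$ needles per cycle, in the worst case, to stabilize an equilibrium under the span condition of MMM (Theorems 1 and 3). The lower bound involves no objective function. It therefore cannot be avoided by changing the cost, lengthening the horizon or expanding to higher order. It also allows unbounded inputs and continuous controller memory. For large $M$, it is about twice the best bound that Brockett's condition can give for the same system.

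Theorems 2 and 4 give the trade-off. For example, a controller restricted to two needles per cycle needs exactly $M$ continuous laws in the worst case.

Section 2 reviews earlier work. Section 3 proves the lower bounds. Section 4 constructs matching controllers and treats higher-order brackets. Section 5 works out examples.

## 2. Existing Methods and Obstructions for Controllable Systems

### 2.1 Stabilization with Periodically Updated Controls

Coron (1992) proved that driftless systems satisfying the Lie algebra rank condition admit smooth time-periodic stabilizers. His return method perturbs closed trajectories along which the linearization is controllable, and Sontag (1995) combined such loops with gradient steps. Monaco and Normand-Cyrot (1992) steer nonholonomic systems with several constant values per sampling period. Bennani and Rouchon (1995) and Morin and Samson (1999) stabilize them with periodically updated open-loop controls that are continuous in the sampled state. The controllers in Section 4 use these ideas, with loops chosen to meet the lower bounds exactly.

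When continuity is not required, the controller can select one useful bracket at each state. Motta and Rampazzo (2016) do this with four constant arcs for a first-order bracket, regardless of $M$. See also Fusco et al. (2023) and the two-arc constructions of Chrysafi and Tsinias (2019). Müller and Worthmann (2017) showed that quadratic costs can stall predictive control of nonholonomic systems.

### 2.2 Topological Obstructions to Stabilization

Brockett's condition says that a stabilizable system must be able to move in every direction. Lin and Byrnes (1994) give a discrete-time version. The condition follows from the fact that a stable closed loop has degree $\pm1$ on a small sphere (Zabczyk, 1989), and Coron (1990) drew a stronger, homological condition from the same fact. Later refinements include Kvalheim (2022), Christopherson and Jafari (2026) and Jongeneel et al. (2026). Counting continuous local laws is the theme of Farber (2003) for motion planning and of Baryshnikov (2021) for stabilization.

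Our lower bounds start from the same degree principle. The new step is Proposition 3, which converts it into a needle count. To our knowledge, neither the count $2M-1$ nor the trade-off has appeared before.

## 3. Lower Bounds on Needle Variation Controls

### 3.1 Needle Packets and Feedback Rules

Consider

$$
\dot x=g(x)+h(x)u=g(x)+\sum_{i=1}^M h_i(x)u^i,\qquad x\in\mathbb R^N,\quad M\ge2, \tag{1}
$$

with the bracket convention $[X,Y]=DY\,X-DX\,Y$.

**Assumption 1.** The fields $g,h_i$ are smooth and $g(0)=0$.

**Assumption 2.** The vectors $h_i$, $[h_i,h_j]$, $[g,h_i]$ span $\mathbb R^N$ at the origin.

A feedback cycle has length $T$. The default control is zero, as in the simulations of MMM.

**Definition 1.** A *packet of $k$ needles* applies constant values $u_1,\dots,u_k\in\mathbb R^M$ on ordered, nonoverlapping intervals $[\tau_i,\tau_i+\lambda_i)\subset[0,T]$, with $\lambda_i\ge0$, and zero control elsewhere. Its *impulses* are $w_i=\lambda_iu_i$. A *$k$-needle rule* gives all $u_i,\tau_i,\lambda_i$ as continuous functions of the state $x$ at the start of the cycle. Its *cycle map* $F$ sends $x$ to the state at the end of the cycle. The rule *stabilizes* the origin if $0$ is an asymptotically stable fixed point of $F$.

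A rule *with memory* also depends on a variable $\eta\in\mathbb R^q$, updated by a continuous map $\eta^+=\Theta(x,\eta)$. The cycle map, stability and boundedness then refer to the pair $(x,\eta)$.

If $g=0$, the end state depends only on $x$ and $W=(w_1,\dots,w_k)$. We denote it by $E(x,W)$ and specify rules by their impulses.

### 3.2 Dependence of the Cycle Map on Lie Bracket Structure

Let $\mathfrak{so}(M)$ be the space of skew-symmetric matrices, with $|Z|^2=\sum_{i<j}Z_{ij}^2$, and write $a\wedge b=ab^T-ba^T$. The *nonholonomic integrator* (Brockett, 1982) is

$$
\dot y=u,\qquad \dot Z=y\wedge u,\qquad x=(y,Z)\in\mathbb R^M\times\mathfrak{so}(M). \tag{2}
$$

Here $h_i=(e_i,\,y\wedge e_i)$ and $[h_i,h_j]=(0,\,2e_i\wedge e_j)$. These vectors span the state space everywhere.

**Proposition 1.** *For a packet of $k$ needles, put $p_i=w_1+\dots+w_i$ for $1\le i\le k$, and $p_0=p_{k+1}=0$. On system (2),*

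$$
E(x,W)-x=(d,\;A+y\wedge d),\qquad d=p_k,\qquad A=\sum_{j=1}^{\lfloor k/2\rfloor}p_{2j}\wedge(p_{2j+1}-p_{2j-1}). \tag{3}
$$

*Proof.* Needle $i$ adds $w_i$ to $y$. It adds $(y+p_{i-1})\wedge w_i=y\wedge w_i+p_{i-1}\wedge p_i$ to $Z$, where $y$ is the value at the start of the cycle. Hence $A=\sum_{i=2}^kp_{i-1}\wedge p_i$. Each term has exactly one even index, and grouping by that index gives (3). ∎

For odd $k$, the vectors $d$, $p_{2j}$ and $p_{2j+1}-p_{2j-1}$ can be chosen independently. Every skew matrix is a sum of $\lfloor M/2\rfloor$ products $a\wedge b$. Thus $2\lfloor M/2\rfloor+1$ needles connect any two states, using small impulses if both states are near the origin. In particular, Brockett's condition holds for the sampled system with that many needles.

The degree of a continuous map $\Phi$ from a sphere in $\mathbb R^n$ to $\mathbb R^n\setminus\{0\}$ means the degree of $\Phi/|\Phi|$. The next fact is classical and goes back to Browder (1959).

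**Proposition 2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. Suppose that $0$ is an asymptotically stable fixed point, or that some bounded set meets every forward orbit. Then, on some sphere centered at $0$, the map $F-I$ has no zero and has degree $\pm1$.*

*Proof.* See Appendix A.1. ∎

The following proposition is the main ingredient of both lower bounds. It shows that $\lfloor M/2\rfloor$ products no longer suffice when one factor of each must vary continuously.

**Proposition 3.** *Write $\mathbb R^n=\mathbb R^{n'}\times\mathfrak{so}(M)$ and let $S\subset\mathbb R^n$ be a sphere. Let $\Phi=(\beta,A):S\to\mathbb R^n\setminus\{0\}$ be continuous with nonzero degree, and let $a_1,\dots,a_\ell:S\to\mathbb R^M$ be continuous. Suppose that*

$$
\beta(x)=0\quad\Longrightarrow\quad A(x)\in a_1(x)\wedge\mathbb R^M+\dots+a_\ell(x)\wedge\mathbb R^M. \tag{4}
$$

*Then $\ell\ge M-1$.*

*Proof.* See Appendix A.2. ∎

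### 3.3 Nonexistence of Control Solutions with Few Needles

**Theorem 1.** *Let $k\le2M-2$. No $k$-needle rule, with or without memory, stabilizes the origin of (2), even locally. Moreover, for every globally defined $k$-needle rule and every bounded set, some forward orbit of the cycle map never meets that set.*

*Proof.* A rule defined near the origin extends to the whole space by composition with the radial retraction onto a small closed ball. So suppose that a global $k$-needle rule violates one of the two statements. By Propositions 1 and 2,

$$
F-I=(d,\;\Theta-\eta,\;A+y\wedge d)
$$

has degree $\pm1$ on some sphere. Here the memory coordinates, if present, are listed second.

Replacing $y\wedge d$ by $t\,y\wedge d$, for $0\le t\le1$, does not change the zero set, because every zero has $d=0$. Therefore $(\beta,A)$ has degree $\pm1$, where $\beta=(d,\Theta-\eta)$.

Where $\beta=0$ we have $p_k=0$, so for even $k$ the last term of the sum in (3) vanishes. For either parity, (4) holds with $a_j=p_{2j}$ and $\ell=\lfloor(k-1)/2\rfloor$. Proposition 3 gives $\lfloor(k-1)/2\rfloor\ge M-1$. Hence $k\ge2M-1$, a contradiction. ∎

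Running several rules in a fixed order produces a single rule with a longer cycle. A stabilizing periodic schedule of rules therefore needs $2M-1$ needles per period, even if it measures the state before every needle.

We next allow a state-dependent choice among rules. As in the convergence statement of MMM, the cost is convex.

**Theorem 2.** *Let $V$ be a real-valued convex function on the state space of (2) with unique minimizer $0$, and let $S$ be a sphere centered at $0$. Consider rules with $k_1,\dots,k_s\ge1$ needles, defined on relatively open subsets of $S$, with cycle maps $F_1,\dots,F_s$. Suppose that at each $x\in S$ some rule is defined and satisfies $V(F_\nu(x))<V(x)$. Then*

$$
\sum_{\nu=1}^s\left\lfloor\frac{k_\nu}{2}\right\rfloor\ge M-1
\qquad\text{and}\qquad
\sum_{\nu=1}^sk_\nu\ge2M-1. \tag{5}
$$

*Proof.* The sets on which the individual rules strictly lower $V$ form an open cover of $S$. Let $\chi_\nu$ be a subordinate partition of unity and put $\bar F=\sum\chi_\nu F_\nu$.

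Convexity gives $V(\bar F(x))<V(x)$. Since also $V(0)<V(x)$, it gives $V(t\bar F(x))<V(x)$ for $0\le t\le1$. Hence $t\bar F(x)-x$ never vanishes on $S$, and $\bar F-I$ has the degree of $-I$.

By (3),

$$
\bar F-I=(\bar d,\;\bar A+y\wedge\bar d),\qquad \bar d=\sum\chi_\nu d_\nu,\qquad \bar A=\sum\chi_\nu A_\nu.
$$

As in Theorem 1, $(\bar d,\bar A)$ has degree $\pm1$. Condition (4) holds for the vectors $\chi_\nu p^\nu_{2j}$, $1\le j\le\lfloor k_\nu/2\rfloor$, which are continuous on $S$ when extended by zero. Proposition 3 gives the first inequality. If some $k_\nu$ is odd, the second follows from the first.

If every $k_\nu$ is even, this list contains all the vectors $\chi_\nu d_\nu$. They sum to zero wherever $\bar d=0$, so (4) still holds after $\chi_1d_1$ is removed. Thus $\frac12\sum k_\nu-1\ge M-1$, which implies the second inequality. ∎

**Remark.** For every such $V$, each sphere centered at $0$ contains a state from which no single needle lowers $V$. Otherwise finitely many constant one-needle rules would suffice by compactness, contradicting (5). For $V=|y|^2+|Z|^2$ this is visible directly: from $(0,Z)$ with $Z\ne0$, a needle changes $y$ and leaves $Z$ fixed.

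A truncated needle is again a needle, so the objective $\int_0^T V(x(t))\,dt+V(x(T))$ cannot decrease from that state either. This contradicts Theorem 1 of MMM. The gap is in the proof of their Proposition 5, which derives a quadratic form with all but one input fixed at their default values and then varies all the inputs.

## 4. Control Synthesis

This section shows that both lower bounds are attained.

### 4.1 Analytical Solution Near an Equilibrium

Fix $\delta>0$ and $k=2M-1$. Given $\varepsilon\ge0$ and $\theta=(b_0,\dots,b_{M-1})\in(\mathbb R^M)^M$, define $P_0=0$, $P_k=\varepsilon b_0$ and

$$
P_{2j}=\delta e_j,\qquad P_{2j-1}=-\sum_{l=j}^{M-1}\Big(\frac{\delta}{l}e_l+b_l\Big),\qquad 1\le j\le M-1. \tag{6}
$$

Starting at time zero, apply $k$ consecutive needles of duration $\varepsilon$ with values $u_i=P_i-P_{i-1}$. In this subsection, fields and brackets without an argument are evaluated at the origin, $G=Dg(0)$, and superscripts on vectors denote components.

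**Proposition 4.** *Under Assumption 1, the packet (6) moves $x$ to*

$$
x+\varepsilon^2B\theta+O(\varepsilon|x|+\varepsilon^3),
$$

*uniformly for $|\theta|\le1$ and small $x$ and $\varepsilon$, where*

$$
B\theta=hb_0+\sum_{l=1}^{M-1}\sum_{j=1}^M b_l^j\Big(\frac\delta2[h_l,h_j]+l\,[g,h_j]\Big). \tag{7}
$$

*Proof.* By Gronwall's inequality, the trajectories from $x$ and from $0$ differ by $x+O(\varepsilon|x|)$ during the packet. It suffices to start at $0$.

Let $P(\sigma)$, $0\le\sigma\le k$, interpolate the $P_i$ linearly. Since $g(0)=0$, we have $x(\varepsilon\sigma)=\varepsilon hP(\sigma)+O(\varepsilon^2)$. Substituting this in the integral form of (1) gives

$$
x(\varepsilon k)=\varepsilon hP_k+\varepsilon^2Gh\int_0^kP\,d\sigma+\varepsilon^2\sum_{i,j}(Dh_j)h_i\int_0^kP^i\,dP^j+O(\varepsilon^3).
$$

The first term is $\varepsilon^2hb_0$. In the other two terms, replacing $P_k$ by $0$ costs $O(\varepsilon^3)$. For the resulting closed polygon,

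$$
\int_0^kP\,d\sigma=\sum_{i=1}^{k-1}P_i=-\sum_{l=1}^{M-1}l\,b_l.
$$

The matrix with entries $\int P^i\,dP^j$ is then skew. The grouping used in Proposition 1 shows that it equals

$$
\frac12\sum_{l=1}^{M-1}P_{2l}\wedge(P_{2l+1}-P_{2l-1})=\frac\delta2\sum_{l=1}^{M-1}e_l\wedge b_l.
$$

These identities and $Gh_j=-[g,h_j]$ give (7). ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold and fix $\bar u>0$. For every sufficiently small $T>0$, there is a $(2M-1)$-needle rule near the origin, with $|u_i|\le\bar u$, for which $0$ is an exponentially stable fixed point of the cycle map. During a cycle starting at $x$, the state remains $O(|x|^{2/5})$.*

*Proof.* Take $\delta=\bar u/3$. The range of $B$ contains each $h_j$, so the range of the block matrix $(B\ \ GB)$ contains each $[g,h_j]$. By (7) it also contains $[h_l,h_j]$ for $l\le M-1$, and by antisymmetry it contains all the brackets $[h_i,h_j]$. Its rank is therefore $N$.

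Since $(e^{TG}-I)/T\to G$, the matrix $(B\ \ e^{TG}B)$ has rank $N$ for small $T>0$. The pair $(e^{TG},e^{TG}B)$ is thus controllable. Choose $K$ so that $e^{TG}(I+BK)$ has spectral radius less than one.

Use the packet (6) with

$$
\varepsilon(x)=|x|^{2/5},\qquad \theta(x)=|x|^{-4/5}Kx,\qquad\theta(0)=0.
$$

Both functions are continuous. At $x=0$ all durations vanish and $|u_i|\le(1+\pi/\sqrt6)\delta<\bar u$. Near the origin the packet therefore fits in the cycle and respects the bound.

By Proposition 4, the state after the packet is $(I+BK)x+O(|x|^{6/5})$. It then follows the drift for time $T-k\varepsilon$, so

$$
F(x)=e^{TG}(I+BK)x+O(|x|^{6/5}).
$$

A quadratic Lyapunov function for the linear part proves exponential stability. The state is $O(|x|+\varepsilon)$ during the packet and $O(|x|)$ afterwards. ∎

### 4.2 Algorithmic Description for Driftless Systems

For driftless systems the synthesis can be made global and smooth, and it can follow a prescribed cost.

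**Assumption 3.** The drift is zero, the $h_i$ are smooth, constant controls generate complete flows, and the vectors $h_i$, $[h_i,h_j]$ span $\mathbb R^N$ everywhere.

**Assumption 4.** The cost $V:\mathbb R^N\to[0,\infty)$ is smooth, has compact sublevel sets, vanishes only at $0$, and has no other critical point.

Every smooth convex cost with unique minimizer $0$ satisfies Assumption 4 after a constant is subtracted. In the setting of MMM, $V(x)$ can be taken to be the objective of the default trajectory from $x$.

Call a smooth $k$-needle rule $L$ a *loop* if $E(x,L(x))=x$ for all $x$. Put

$$
\gamma(x)=\nabla_WV(E(x,W))\big|_{W=L(x)}.
$$

Fix $\delta>0$. Choose a smooth function $c(x)>0$ that is at least $|\gamma(x)|/\delta$ and bounds the norm of the Hessian of $W\mapsto V(E(x,W))$ on the ball $|W-L(x)|\le\delta$. Such a function exists because both quantities are locally bounded. By Taylor's theorem, the *corrected rule* $W=L-\gamma/c$ satisfies

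$$
V(E(x,W(x)))\le V(x)-\frac{|\gamma(x)|^2}{2c(x)}. \tag{8}
$$

Thus it strictly lowers $V$ if $\gamma(x)\ne0$, and it returns to $x$ otherwise.

**Proposition 5.** *Under Assumptions 3 and 4, there are a smooth one-needle rule $R_0$ and smooth two-needle rules $R_1,\dots,R_{M-1}$ with the following properties. At each state, each rule either strictly lowers $V$ or returns to that state. At each $x\ne0$, at least one rule strictly lowers $V$. All impulses have norm at most $2\delta$ and vanish at $x=0$.*

*Proof.* Write $h_w=hw$. The second-order expansion of two consecutive flows is

$$
E(x,(w_1,w_2))=x+h_{w_1}+h_{w_2}+\tfrac12Dh_{w_1}h_{w_1}+Dh_{w_2}h_{w_1}+\tfrac12Dh_{w_2}h_{w_2}+O(|W|^3).
$$

Let $Y_{ij}(x,\mu)$ be the derivative of $E$ with respect to $w_1^j$ at $W=(\mu e_i,-\mu e_i)$. Then

$$
Y_{ij}(x,\mu)=h_j(x)+\frac\mu2[h_i,h_j](x)+O(\mu^2).
$$

The quotients $(Y_{ij}-h_j)/\mu$, for $i\le M-1$ and $j\le M$, extend smoothly to $\mu=0$. There, together with the $h_j$, they span $\mathbb R^N$.

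Spanning is an open condition. A partition of unity therefore gives a smooth $\alpha:\mathbb R^N\to(0,\delta]$ such that the $h_j(x)$ and $Y_{ij}(x,\mu)$ span whenever $0<\mu\le\alpha(x)$. Set

$$
\mu(x)=\alpha(x)\frac{|x|^2}{1+|x|^2}. \tag{9}
$$

Let $R_0$ be the corrected rule of the one-needle loop $L=0$. Let $R_i$ be the corrected rule of the loop $(\mu(x)e_i,-\mu(x)e_i)$.

If all $M$ gradients $\gamma$ vanished at some $x\ne0$, then $DV(x)$ would annihilate every $h_j(x)$ and $Y_{ij}(x,\mu(x))$. This would force $DV(x)=0$, contrary to Assumption 4. The other properties follow from (8), $|\gamma/c|\le\delta$, $\mu\le\delta$, $\mu(0)=0$ and $DV(0)=0$. ∎

**Algorithm 1.** The input is a list $k_1,\dots,k_s$ satisfying (5).

1. Divide $R_0,\dots,R_{M-1}$ into $s$ groups, so that group $\nu$ uses at most $k_\nu$ needles.
2. Form rule $\nu$ by concatenating the members of its group, each evaluated at the state predicted after its predecessors. Pad with zero needles, and give every needle duration $T/k_\nu$.
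3. In each cycle, apply a rule that minimizes $V(F_\nu(x))$.

### 4.3 Convergence

**Theorem 4.** *Let Assumptions 3 and 4 hold, let $k_1,\dots,k_s\ge1$ satisfy (5), and fix $T,\bar u>0$. For small $\delta$, Algorithm 1 produces smooth rules with $|u_i|\le\bar u$, strictly lowers $V$ in every cycle starting at $x\ne0$, and makes the origin globally asymptotically stable. In particular, a single smooth rule with $2M-1$ needles does so.*

*Proof.* We first check that Step 1 is possible. If some $k_\nu$ is odd, use its unpaired needle for $R_0$. The first inequality in (5) leaves at least $M-1$ pairs for the other rules. If all $k_\nu$ are even, the second inequality gives $\sum k_\nu\ge2M$, so each of the $M$ rules can have a pair.

No concatenated rule increases $V$. If rule $\nu$ does not lower $V$ at $x$, each of its stages in turn returns to $x$. Hence no member of its group lowers $V$ at $x$. By Proposition 5, the continuous function

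$$
\Delta(x)=V(x)-\min_\nu V(F_\nu(x))
$$

is therefore positive for $x\ne0$.

Sublevel sets of $V$ are invariant at the sampling times, which gives stability. On each compact set $\{c_1\le V\le c_2\}$ with $c_1>0$, the function $\Delta$ has a positive minimum. Hence $V$ tends to zero along every orbit. The impulses tend to zero with $x$, so the motion within a cycle does too. Finally, $|u_i|\le2\delta\max_\nu k_\nu/T$. ∎

System (2) satisfies Assumption 3, so Theorems 2 and 4 match for smooth convex costs. If every rule has $k$ needles, the least number of rules that guarantees descent throughout this class is as follows.

| Needles per rule | Least number of rules |
|---|---|
| $k=1$ | no number suffices |
| $k=2\ell$, $\ell\ge1$ | $\lceil M/\ell\rceil$ |
| $k=2\ell+1$, $\ell\ge1$ | $\lceil (M-1)/\ell\rceil$ |

### 4.4 Comparison to Higher-Order Lie Brackets

For longer brackets, Brockett's condition and the loop method already determine the order of growth. Let $N_r$ be the dimension of the free nilpotent Lie algebra of step $r$ on $M$ generators. Witt's formula gives $N_r\sim M^{r+1}/((M-1)r)$ for fixed $M$.

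**Theorem 5.** *In Assumption 3, require only that brackets of length at most $r$ span everywhere. For every such system and every cost satisfying Assumption 4, some smooth $2N_r$-needle rule strictly lowers the cost at every $x\ne0$ and stabilizes the origin globally. For one such system, every stabilizing rule without memory has at least $N_r/M$ needles.*

*Proof.* See Appendix A.3. ∎

The extension proposed by MMM therefore needs exponentially many needles in the bracket length if it is to use one continuous state feedback rule.

## 5. Examples

### 5.1 Nonholonomic Integrator with $M$ Inputs

On (2), the optimal count is attained by an explicit rule. Put $\kappa=|Z|^{1/2}$ and $p_{2M-1}=-y$. For $j=M-1,\dots,1$, put

$$
p_{2j}=\kappa e_j,\qquad p_{2j-1}=p_{2j+1}+\frac1\kappa\sum_{l>j}Z_{jl}e_l,
$$

where the last term is zero if $Z=0$. That term has norm at most $\kappa$, so the impulses $w_i=p_i-p_{i-1}$ are continuous. Equation (3) gives $d=-y$ and $A=-Z$. Every state reaches the origin in one cycle.

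### 5.2 Three Inputs

For $M=3$, three needles connect any two states of (2), but a continuous stabilizer needs five.

There is a simple picture for rules that reach the origin in one cycle. Identify $\wedge$ with the cross product and start at $y=0$, $|Z|=1$. Four needles would have to satisfy

$$
p_2\times(p_3-p_1)=-Z.
$$

Then $p_2$ would be a continuous, nowhere-zero tangent vector field on the two-sphere, which is impossible. Proposition 3 extends this obstruction to every $M$ and to arbitrarily slow convergence.

For descent of a smooth convex cost, the needle counts $(3,2)$, $(4,1)$ and $(2,2,1)$ also succeed. The counts $(2,2)$ and $(3,1,\dots,1)$ fail, however many one-needle rules the latter contains.

## 6. Conclusion

Under the first-order bracket condition at an equilibrium, continuous needle variation feedback needs exactly $2M-1$ needles per cycle in the worst case. For driftless systems with smooth convex costs, the inequalities (5) describe exactly how switching reduces this number.

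These are worst-case counts, and particular systems may need fewer needles. The switching lower bound uses convexity, and the controller for systems with drift is local. For brackets of length $r\ge3$, the bounds in Theorem 5 differ by a factor of $2M$, and the exact count is not determined here.

## Appendix A. Derivations and Proofs

### A.1 Proof of Proposition 2

We use the mod $p$ theorem (Zabreiko and Krasnosel'skii, 1971; Steinlein, 1972). Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, $\Omega$ bounded and open, and $p$ prime. Suppose that $F^p$ has no fixed point on $\partial\Omega$ and that $F$ maps the set of fixed points of $F^p$ in $\Omega$ into itself. Then

$$
\deg(I-F^p,\Omega,0)\equiv\deg(I-F,\Omega,0)\pmod p.
$$

We first find an open ball $\Omega$ centered at $0$ such that

$$
F^j(\overline\Omega)\subset\Omega\quad\text{for all large }j. \tag{10}
$$

If $0$ is asymptotically stable, stability and compactness make convergence uniform on a small closed ball. This gives (10).

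In the other case, let $O$ be an open ball that meets every forward orbit. Every $x$ has an iterate $F^j(x)\in O$ with $j\ge1$. By continuity, the least such $j$ is bounded on compact sets. Orbits starting in $\overline O$ therefore return to $O$ at intervals of at most some $j_0$. They stay in the compact set $C=\bigcup_{j=0}^{j_0}F^j(\overline O)$. Choose $\Omega\supset C$. Every point of $\overline\Omega$ enters $O$ within a bounded number of steps and then remains in $C$, which gives (10).

For a large prime $p$, the homotopy $I-tF^p$ has no zero on $\partial\Omega$, so $\deg(I-F^p,\Omega,0)=1$. In particular, $F$ has no fixed point on $\partial\Omega$. If $x\in\Omega$ is fixed by $F^p$, then $F(x)=F^{p+1}(x)$ lies in $\Omega$ and is also fixed by $F^p$. Hence $\deg(I-F,\Omega,0)$ is congruent to $1$ modulo every large prime, so it equals $1$. ∎

### A.2 Proof of Proposition 3

The idea is to consider the points where $\Phi$ is a single product $\xi\wedge\zeta$. Too few vectors $a_j$ must, at one such point, all be perpendicular to the plane of $\xi$ and $\zeta$, and (4) forbids this.

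Let $\phi=\Phi/|\Phi|:S\to S^{n-1}$. Condition (4) is unchanged by this normalization. Write $A_z$ for the $\mathfrak{so}(M)$ component of $z\in\mathbb R^n$, and set

$$
Q=\{(0,\xi\wedge\zeta):\ \xi,\zeta\in\mathbb R^M\text{ orthonormal}\}\subset S^{n-1}.
$$

This is an embedded copy of the Grassmannian of oriented planes in $\mathbb R^M$, of dimension $2M-4$. Let $\mathcal P\to Q$ be the oriented plane bundle whose fiber at $z$ is $\operatorname{range}A_z=\operatorname{span}(\xi,\zeta)$.

**Step 1: the vectors $a_j$ are not all perpendicular to the plane.** Suppose that $\phi(x)=(0,\xi\wedge\zeta)$. By (4), $\xi\wedge\zeta=\sum_j a_j(x)\wedge b_j$ for some vectors $b_j$. Thus

$$
1=\xi^T(\xi\wedge\zeta)\zeta=\sum_{j=1}^\ell\big[(\xi\cdot a_j)(\zeta\cdot b_j)-(\xi\cdot b_j)(\zeta\cdot a_j)\big].
$$

Some $a_j(x)$ therefore has a nonzero projection onto $\operatorname{span}(\xi,\zeta)$. Equivalently,

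$$
\phi(x)\in Q\quad\Longrightarrow\quad\big(A_{\phi(x)}a_1(x),\dots,A_{\phi(x)}a_\ell(x)\big)\ne0. \tag{11}
$$

A map of nonzero degree is onto, so $\ell\ge1$. This settles $M=2$. For $M\ge3$, suppose that $\ell\le M-2$. After adding zero vectors, we may take $\ell=M-2$.

**Step 2: the Euler number.** The map $(0,\xi\wedge\zeta)\mapsto[\xi+i\zeta]$ identifies $Q$ with the smooth quadric

$$
\{v_1^2+\dots+v_M^2=0\}\subset\mathbb{CP}^{M-1}.
$$

In particular, $Q$ is connected and oriented. Taking real parts identifies the tautological complex line bundle with $\mathcal P$ as a real bundle. Up to sign, the Euler class $e(\mathcal P)$ is therefore the hyperplane class.

The $M-2$ hyperplanes $v_3=0,\dots,v_M=0$ meet the quadric transversally in the two points $[1:\pm i:0:\dots:0]$. Complex intersections count positively. The product formula for Euler classes (Milnor and Stasheff, 1974, §9) gives

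$$
\big\langle e(\mathcal P^{\oplus(M-2)}),[Q]\big\rangle=\big\langle e(\mathcal P)^{M-2},[Q]\big\rangle=\pm2. \tag{12}
$$

**Step 3: reduction to a transverse map.** Property (11) says that the continuous function

$$
(x,z)\mapsto\operatorname{dist}(z,Q)+\sum_j|A_za_j(x)|
$$

is positive on the compact graph of $\phi$. Hence (11) persists under uniformly small perturbations of $\phi$, and so does the degree. From here on we use only these two properties. By smooth approximation and the transversality theorem, we may therefore assume that $\phi$ is smooth and transverse to $Q$.

Then $X=\phi^{-1}(Q)$ is a closed manifold of dimension $2M-4$. Orient its normal bundle by pulling back the orientation of the normal bundle of $Q$. Together with the orientation of $S$, this orients $X$.

Let $z$ be a regular value of $\phi|_X:X\to Q$. At each preimage, $D\phi$ maps the tangent space of $X$ isomorphically onto that of $Q$. It also induces an orientation-preserving isomorphism of the normal spaces. So $z$ is a regular value of $\phi$, with the same preimages and the same local signs. It follows that

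$$
\deg(\phi|_X)=\deg\phi\ne0.
$$

**Step 4: contradiction.** By (12) and naturality, the bundle $(\phi|_X)^*\mathcal P^{\oplus(M-2)}$ has Euler number $\pm2\deg\phi\ne0$. But the vector in (11) is a continuous, nowhere-zero section of this bundle, which forces its Euler class to vanish. Hence $\ell\ge M-1$. ∎

### A.3 Proof of Theorem 5

Identify the free nilpotent group of step $r$ with its Lie algebra $\mathbb R^{N_r}$ through exponential coordinates. Let the control vectors be the left-invariant fields of its $M$ generators. This system belongs to the stated class, and

$$
E(x,W)=x\cdot\Pi(W),\qquad \Pi(W)=w_1\cdot w_2\cdots w_k,
$$

where the dot is the group product. The map $\Pi$ is polynomial in $kM$ variables.

**Lower bound.** Extend a stabilizing rule to the whole space as in Theorem 1. By Proposition 2, $F-I$ has degree $\pm1$ on a sphere. The homotopy

$$
(tx)\cdot\Pi(W(x))-tx,\qquad0\le t\le1,
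$$

vanishes exactly when $\Pi(W(x))=0$, that is, when $F(x)=x$. Thus $\Pi\circ W$ has degree $\pm1$ on the sphere, and its image contains a neighborhood of $0$. The image of $\Pi$ then has positive measure, which requires $kM\ge N_r$.

**Upper bound.** For a bracket-generating family in dimension $n$, some composition of $n$ of its flows has rank $n$ with respect to the $n$ flow times at some choice of those times (Krener, 1974). Apply this to the group, and follow the resulting packet by its negatives in reverse order. We obtain a packet $L_0$ of $2N_r$ needles with $\Pi(L_0)=0$ and $D\Pi(L_0)$ onto.

Now take any system in the class. Let $\pi$ send each Lie polynomial of degree at most $r$ to the corresponding combination of brackets of the $h_i$. By the Campbell–Baker–Hausdorff formula, $E(x,W)$ and the time-one flow of $\pi(\Pi(W))$ from $x$ have the same Taylor polynomial of degree $r$ at $W=0$.

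For a formal bracket $b$ of length $n\le r$, choose $\omega_b$ with $D\Pi(L_0)\omega_b=b$. The degree-$j$ component of $\Pi(\mu W)$ is $\mu^j$ times that of $\Pi(W)$. Since $\Pi(L_0)=0$, it follows that

$$
\frac{d}{dt}\Big|_{t=0}E\big(x,\mu(L_0+t\omega_b)\big)=\mu^n\pi(b)(x)+O(\mu^{r+1}),
$$

locally uniformly in $x$. After division by $\mu^n$, these vectors converge to a spanning family as $\mu\to0$.

As in Proposition 5, there is therefore a smooth $\alpha>0$ such that $D_WE(x,\mu L_0)$ is onto for $0<\mu\le\alpha(x)$. Define $\mu(x)$ by (9). The rule $\mu(x)L_0$ retraces its own path, so it is a loop. Its gradient $\gamma=(D_WE)^T\nabla V$ is nonzero for $x\ne0$. By (8), the corrected rule strictly lowers $V$ there, and the argument of Theorem 4 gives global asymptotic stability. ∎
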